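# Block Mirror Statistics: Exact FDR Control from One Sign Flip per Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror methods use large negative statistics to count the false positives among large positive ones. Their classical finite-sample guarantee needs an independent fair sign for every null unit, which fails when units share calibration data or an environment. We determine how much of this independence is needed. Suppose the statistics form $B\ge4$ known independent blocks, and the vector of null statistics in each block has the same law as its negative. The laws within blocks are otherwise arbitrary. We give a selection rule whose false discovery rate (FDR) is at most $\alpha$ at every sample size.

We then evaluate all rules with this guarantee in an i.i.d. two-group model with a monotone likelihood ratio and large, equal blocks. The best power attainable with probability tending to one is that of the population mirror rule at level
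$$\alpha_B=\min\Big\{\alpha,\ \frac{2\alpha B-1}{B-1}\Big\},$$
and our rule attains it. In this sense $B\ge1/\alpha-1$ blocks are as good as complete independence, fewer are strictly worse, and $B\le 1/(2\alpha)$ give no power. When signals have positive statistics, we also find and attain the optimal limiting expected power. As an application, conformal mirror statistics computed by block control the FDR exactly for dependent, jointly symmetric null scores with unknown centers.

## 1 Introduction

Before the outputs of a foundation model are used, one would like to select a subset in which few are misaligned. Conformal selection does this with FDR control when labeled and unlabeled units are exchangeable (Jin & Candès, 2023; Gui et al., 2024). Real units often differ in noise level and depend on one another, as patients in one intensive care unit do.

The paper *Conformal Mirror Statistics for Model Alignment* (Anonymous; "the CMS paper" below) replaces exchangeability by symmetry. It subtracts the mean score of the labeled nulls from each test score and compares the two tails of the result. Its guarantee is asymptotic and assumes independent units. Its Remark 3.4 suggests that weak dependence can be tolerated, and its Remark 3.7 regards the loss of a finite-sample guarantee as the price of dropping exchangeability.

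Our starting point is that this statistic keeps one exact symmetry. If the null scores are jointly symmetric about a common center, then the whole vector of null statistics has the same law as its negative, whatever the number of labels and the dependence. A calibration set thus provides one coin flip, where the theory of Barber & Candès (2015) asks for one per null unit. With only one flip, the usual mirror rule can have FDR close to one (Zhang, 2026). Several sites, or several disjoint calibration sets, provide several flips. **How many are needed?**

For large, equal blocks the answer is $1/\alpha-1$, a number that does not grow with the number of units. Our rule first checks that the negative tails of the blocks agree. It then requires the estimated false discovery proportion (FDP) to be at most $\alpha$, and to stay below $2\alpha$ if any one block turns out to be entirely null. A block can hide an excess of nulls in its positive tail, but the same excess appears in its negative tail equally often, and then the check fails. These abstentions pay for the hidden errors.

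### 1.1 Main Results

Throughout, the blocks are known and independent, and each has a jointly symmetric null vector.

- **Exact FDR control.** For $B\ge4$, our rule has FDR at most $\alpha$ under arbitrary dependence within blocks, including dependence between nulls and signals (Theorem 3.2).
- **A sharp threshold.** Every rule with this guarantee obeys the same two constraints in expectation (Theorem 3.5). In the i.i.d. two-group model of Assumption 3.6, the best attainable level is therefore $\alpha_B$ (Theorem 3.7). At $\alpha=0.1$, nine blocks lose nothing and eight lose power.
- **Optimal expected power.** For independent units whose signals are positive and have monotone likelihood ratios, one data-driven rule is asymptotically optimal among all valid rules, for every $B\ge4$ (Theorem 3.8).
- **Applications.** We obtain finite-sample guarantees for the CMS statistic under joint symmetry, and for a rank version under symmetry after an unknown increasing transformation. For many small independent clusters with symmetric nulls, a randomized version nearly matches the ordinary mirror rule on every data set with enough discoveries (Section 4).

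## 2 Related Literature

**FDR control and mirror statistics.** Barber & Candès (2015) prove exact control when the null signs are conditionally independent and fair. Arias-Castro & Chen (2017) study the power of their rule. Dai et al. (2023) and Du et al. (2023) obtain asymptotic control under weak dependence. Barber et al. (2020) and Zhang (2026) give finite-sample bounds in terms of conditional sign odds. These odds can be infinite in our model.

The closest work we know is by Hemerik et al. (2024), who use one joint reflection of the nulls to control the *median* of the FDP under dependence. To our knowledge, exact control of the mean from a bounded number of reflections, with no asymptotic loss of power, is new, as is the threshold.

**Block dependence and conformal inference.** When valid $p$-values are available, FDR control has been studied under arbitrary, block and graphical dependence (Benjamini & Yekutieli, 2001; Guo & Sarkar, 2020; Nguyen & Fithian, 2025). Here the null laws are unknown. Flipping the signs of a few large clusters is an established way to test a single hypothesis (Canay et al., 2017). Using the other blocks to bound the errors of one block is in the spirit of conformal risk control (Angelopoulos et al., 2024), whose correction to the level would be of order $1/B$. Nie & Wu (2023) show that randomization can improve optimal FDR tradeoffs, which is why Theorem 3.8 allows it.

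## 3 Methodology

### 3.1 Problem Settings and Preliminaries

Each test unit $j\in[m]$ has an unobserved alignment score $A_j$. It is null if $A_j\le c$, and is a signal otherwise. Let $\mathcal H_0$ and $\mathcal H_1$ be the sets of nulls and signals. We observe statistics $\mathbf M=(M_j)_{j\in[m]}$, where large values suggest alignment. Any data used to train a score predictor are held fixed. The units are partitioned into known blocks $I_1,\dots,I_B$.

**Assumption 3.1** (Block symmetry). *Conditionally on $\mathcal H_0$, the vectors $(M_j)_{j\in I_b}$, $b\in[B]$, are independent, and for each $b$,*
$$(M_j)_{j\in I_b\cap\mathcal H_0}\ \overset d=\ (-M_j)_{j\in I_b\cap\mathcal H_0}.$$

A *rule* is a possibly randomized map from $\mathbf M$ to a set $\widehat S\subseteq[m]$. Define
$$\mathrm{FDP}=\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad 
\mathrm{FDP}_b=\frac{|\widehat S\cap(\mathcal H_0\cup I_b)|}{|\widehat S|\vee1},\qquad 
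\mathrm{TDP}=\frac{|\widehat S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.$$
Thus $\mathrm{FDP}_b$ counts all of block $b$ as null. Put $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and $\mathrm{Power}=\mathbb E[\mathrm{TDP}]$. Fix $\alpha\in(0,1)$. A rule is **valid** if $\mathrm{FDR}\le\alpha$ under every law satisfying Assumption 3.1.

For $t\in[0,\infty]$, let
$$R_b(t)=\#\{j\in I_b:M_j>t\},\qquad L_b(t)=\#\{j\in I_b:M_j<-t\},$$
and let $V_b(t)$ be the number of nulls counted by $R_b(t)$. Write $R=\sum_bR_b$ and $L=\sum_bL_b$.

### 3.2 Block Mirror Selection

**Limitations of the pooled rule.** The usual rule takes the smallest $t$ with $(1+L(t))/R(t)\le\alpha$. Consider an example in which all units are null. For $k=1,\dots,K$, give each block $s^k$ units of magnitude $1/k$, with one independent fair sign for each pair $(b,k)$. Assumption 3.1 holds.

With probability $1-(1-2^{-B})^K$, some level $k$ is positive in every block. A threshold just below $1/k$ then has $L/R\le1/(s-1)$, and it selects at least $s$ units from each block, in nearly equal numbers. For fixed $B$ and large $K$ and $s$, the FDR is close to one. A fixed larger offset, a fixed smaller level, or a requirement of balance across blocks does not repair this.

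We therefore compare the blocks before selecting. Fix tolerances $\eta,\kappa\ge0$. The blocks **agree** if
$$L_b(t)\le(1+\eta)L_{b'}(t)+\kappa\qquad\text{for all }b\ne b'\text{ and }t\ge0. \tag{1}$$
We estimate the false positives in each block from the other blocks:
$$U_b(t)=(1+\eta)\max_{b'\ne b}L_{b'}(t)+\kappa,\qquad \widehat V_b(t)=\min\{R_b(t),U_b(t)\}.$$
A threshold vector $\mathbf t\in[0,\infty]^B$ selects $S(\mathbf t)=\bigcup_b\{j\in I_b:M_j>t_b\}$. Its estimated errors are
$$\widehat{\mathrm{FDP}}(\mathbf t)=\frac{\sum_b\widehat V_b(t_b)}{|S(\mathbf t)|\vee1},\qquad 
\widehat{\mathrm{FDP}}_b(\mathbf t)=\frac{R_b(t_b)+\sum_{b'\ne b}\widehat V_{b'}(t_{b'})}{|S(\mathbf t)|\vee1}.$$
A probability distribution $\nu$ on threshold vectors is **feasible** if
$$\int\widehat{\mathrm{FDP}}\,d\nu\le\alpha\qquad\text{and}\qquad\int\widehat{\mathrm{FDP}}_b\,d\nu\le2\alpha\quad\text{for all }b. \tag{2}$$
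All counts are right-continuous step functions, so it suffices to use thresholds in $\{0,|M_1|,\dots,|M_m|\}$. Selecting nothing is always feasible.

---

**Algorithm 1** Block mirror selection

**Require:** Statistics $\mathbf M$, blocks $I_1,\dots,I_B$, level $\alpha$, tolerances $\eta,\kappa$.

1. If (1) fails, return $\varnothing$.
2. Choose any feasible $\nu$, using the data freely. Two choices are:
   - *Threshold version:* the point mass at $(T,\dots,T)$, for the smallest feasible $T$.
   - *Optimized version:* a maximizer of $\int\sum_b(R_b-\widehat V_b)(t_b)\,d\nu$ subject to (2). This is a finite linear program.
3. Draw $\mathbf t\sim\nu$ and return $S(\mathbf t)$.

---

**Theorem 3.2** (Finite-sample FDR control). *Let $B\ge4$. Under Assumption 3.1, Algorithm 1 satisfies $\mathrm{FDR}\le\alpha$, for all block sizes, all fixed $\eta,\kappa\ge0$ and every way of choosing a feasible $\nu$.*

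The proof (Appendix A) couples $2^B$ copies of the data, one for each pattern of block flips. It then bounds the sum of their FDPs by an inequality for subsets of the discrete cube.

*Remark 3.3* (On unequal blocks and approximate assumptions). The proof uses only that the right side of (1) is computed from block $b'$. For unequal blocks one may multiply $L_{b'}$ by $|I_b|/|I_{b'}|$, both in (1) and in $U_b$. If, given $\mathcal H_0$, the law of $\mathbf M$ is within total variation distance $\varepsilon$ of a law satisfying Assumption 3.1, then $\mathrm{FDR}\le\alpha+\varepsilon$.

When the blocks agree, the algorithm can be compared directly with the pooled rule.

**Proposition 3.4** (Finite-sample power). *Put $\overline U(t)=(1+\eta)^2L(t)/B+(2+\eta)\kappa$. If (1) holds, the threshold version selects all of $\{j:M_j>t\}$ for every $t$ such that*
$$B\,\overline U(t)\le\alpha R(t)\qquad\text{and}\qquad\max_bR_b(t)+(B-1)\overline U(t)\le2\alpha R(t). \tag{3}$$

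Suppose the tolerances are negligible and the $R_b(t)$ are equal. With $a=L(t)/R(t)$, condition (3) reads $a\le\alpha$ and $1+(B-1)a\le2\alpha B$. This is $a\le\alpha_B$.

### 3.3 Optimality

The second constraint in (2), including its constant 2, applies to every valid rule.

**Theorem 3.5** (Necessary constraints). *Under Assumption 3.1, every valid rule satisfies $\mathbb E[\mathrm{FDP}_b]\le2\alpha$ for each $b$. Consequently,*
$$(B-1)\,\mathrm{FDR}+\mathbb P(\widehat S\ne\varnothing)\le2\alpha B. \tag{4}$$

To measure the cost of validity, we evaluate rules on data that are in fact independent. In the rest of this section $B$ is fixed and each block has size $N\to\infty$. We write $\overline F$ for the upper tail function of a density $f$.

**Assumption 3.6** (Two-group model). *The units are i.i.d. Each is a signal with probability $\pi\in(0,1)$. Null statistics have a positive even density $f_0$, and signals have density $f_*$. The ratio $f_*/f_0$ is nondecreasing on $\mathbb R$, and is strictly increasing and unbounded on $(0,\infty)$. The function $a(t)=\mathbb P(M_j<-t)/\mathbb P(M_j>t)$ satisfies $a(0)>\alpha$.*

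Gaussian mean shifts are the standard example. The function $a(t)$ decreases continuously and strictly to zero on $[0,\infty)$; see Appendix D. For $0<u<a(0)$, let $t_u$ solve $a(t_u)=u$, and put $\mathrm{Pow}(u)=\overline F_*(t_u)$. This is the power of the population mirror rule at level $u$, and it is strictly increasing in $u$. Set $\mathrm{Pow}(u)=0$ for $u\le0$.

As a benchmark, call a rule **valid under independence** if it controls the FDR whenever, given $\mathcal H_0$, all $m$ statistics are independent and each null statistic is symmetric about zero.

**Theorem 3.7** (Sharp threshold). *Let $B\ge4$ and let Assumption 3.6 hold.*

1. *The threshold version with $\eta=0$ and $\kappa=N^{2/3}$ has $\mathrm{TDP}\ge\mathrm{Pow}(\alpha_B)-o_P(1)$.*
2. *If $p>\mathrm{Pow}(\alpha_B)$, no sequence of valid rules has $\mathbb P(\mathrm{TDP}\ge p)\to1$.*
3. *If $p>\mathrm{Pow}(\alpha)$, no sequence of rules valid under independence has $\mathbb P(\mathrm{TDP}\ge p)\to1$.*

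Since $\alpha_B=\alpha$ exactly when $B\ge1/\alpha-1$, protection against arbitrary dependence within blocks costs no power in this sense exactly when $B\ge1/\alpha-1$. For $\alpha=0.1$:

| $B$ | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|
| $\alpha_B$ | 0 | 0.040 | 0.067 | 0.086 | 0.100 |

A rule may raise its expected power by randomizing, or by treating blocks differently when their signals differ. The next theorem covers all such rules.

**Theorem 3.8** (Optimal expected power). *Let $B\ge4$. Suppose the units are independent, each is a signal with probability $\pi\in(0,1)$, and nulls have a positive even density $f_0$. Suppose signals in block $b$ have a density $f_b$ that vanishes on $(-\infty,0]$, with $f_b/f_0$ nondecreasing. Put $v=(1-\pi)\overline F_0$, $d_b=\pi\overline F_b$ and $r(\mathbf t)=\sum_b(v+d_b)(t_b)$. With $0/0=0$, define*
$$\phi_0(\mathbf t)=\frac{\sum_bv(t_b)}{r(\mathbf t)},\qquad\phi_b(\mathbf t)=\phi_0(\mathbf t)+\frac{d_b(t_b)}{r(\mathbf t)},$$
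$$\mathcal P=\sup_\nu\Big\{\int\frac1B\sum_b\overline F_b(t_b)\,d\nu\ :\ \int\phi_0\,d\nu\le\alpha,\ \ \int\phi_b\,d\nu\le2\alpha\ \text{ for all }b\in[B]\Big\}, \tag{5}$$
*where $\nu$ ranges over probability distributions on $[0,\infty]^B$.*

1. *Every sequence of valid rules has $\limsup\mathrm{Power}\le\mathcal P$.*
2. *The optimized version with $\eta=0$ and $\kappa=N^{2/3}$ has $\mathrm{Power}\to\mathcal P$.*
3. *If $f_1=\dots=f_B$ and $B\ge1/\alpha-1$, the bound in part 1 also holds for rules that are only valid under independence.*

*Remark 3.9* (On joint symmetry). Marginal symmetry of the null statistics would not suffice. Let all units be null, and generate the blocks independently as follows. With probability $1/(1+\pi)$, draw the block i.i.d. from $(1-\pi)f_0+\pi f_*$. Otherwise draw it i.i.d. from $f_*(-\,\cdot)$.

Every marginal law is symmetric, yet with probability $(1+\pi)^{-B}$ the data are drawn as in Assumption 3.6. A rule that controls the FDR for this law therefore has $\mathbb P(\widehat S\ne\varnothing)\le\alpha(1+\pi)^B$ under Assumption 3.6. Reliable selection would need at least $\pi^{-1}\log(1/\alpha)$ blocks, which diverges as signals become rare.

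## 4 Applications

### 4.1 Conformal Mirror Statistics for Model Alignment

Let $\widehat A$ denote predicted alignment scores. Give block $b$ its own nonempty set $C_b$ of labeled nulls. For an odd function $\psi$, put
$$M_j=\frac1{|C_b|}\sum_{i\in C_b}\psi(\widehat A_j-\widehat A_i),\qquad j\in I_b. \tag{6}$$
The choice $\psi(x)=x$ gives the statistic of the CMS paper, computed by block. The choice $\psi=\mathrm{sign}$ gives a centered conformal rank. Let $Y_b$ be the vector of all null scores in block $b$, labeled and unlabeled.

**Proposition 4.1.** *Condition on the training data and on which units are null. Suppose the $B\ge4$ blocks of scores are independent, and that one of the following holds in each block:*

- *(a) $\psi(x)=x$, and $Y_b=\mu_b\mathbf 1+E_b$ with $E_b\overset d=-E_b$, for an unknown and possibly random scalar $\mu_b$.*
- *(b) $\psi=\mathrm{sign}$, and the ordering of the entries of $Y_b$ has the same law as its reversal.*

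*Then Algorithm 1 applied to (6) has $\mathrm{FDR}\le\alpha$.*

*Proof.* In case (a), $\mu_b$ cancels and the vector of null statistics is an odd function of $E_b$. In case (b), this vector is a function of the ordering, and reversal negates it. So Assumption 3.1 holds and Theorem 3.2 applies. ∎

Validity needs only one labeled null per block and no moments. Case (b) contains exchangeable scores without ties. It also contains any unknown strictly increasing transformation, applied entrywise, of a symmetric vector, such as a centered Gaussian vector with arbitrary covariance. The symmetrizing transformation invoked in Remark 3.3 of the CMS paper therefore need not be known. Power in case (b) remains subject to the label requirements found by Mary & Roquain (2022).

### 4.2 Many Small Clusters

When there are many small clusters, agreement can be produced by randomization. The clusters need not resemble one another.

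**Theorem 4.2.** *Suppose that, given $\mathcal H_0$, the units form known independent clusters of size at most $h$, each with a null vector equal in law to its negative. Assign the clusters independently and uniformly to $B\ge4$ blocks. For $\eta\in(0,1]$ and $\delta\in(0,1)$, run the threshold version with $\kappa=(3h/\eta)\log(B^2m/\delta)$. Then $\mathrm{FDR}\le\alpha$.*

*Moreover, for every value of $\mathbf M$, with probability at least $1-\delta$ over the assignment, the output contains $\{j:M_j>t\}$ for all $t$ such that*
$$(1+\eta)^2L(t)+4B\kappa\le\Big(\alpha_B-\frac{\eta}{B-1}\Big)R(t). \tag{7}$$

For $B\ge1/\alpha-1$, condition (7) is the ordinary mirror condition with a slightly smaller level and a larger offset. For fixed $\alpha,B,\eta,\delta$, the offset is of order $h\log m$. The result therefore covers sparse signals whenever the number of discoveries is much larger than $h\log m$.

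### 4.3 Locally Dependent Statistics

Suppose the statistics form an $h$-dependent series with a jointly symmetric null vector. Cut the series into $B$ stretches and discard $h$ units between consecutive stretches. The stretches satisfy Assumption 3.1. If their expected negative tails match, the next result applies with $\chi=h+1$.

**Proposition 4.3.** *Suppose the blocks are independent and have size $N$, and each can be split into $\chi$ classes of mutually independent statistics. Suppose $\mathbb E L_b(t)$ is the same continuous function of $t$ for all $b$. For $\eta\in(0,1]$, condition (1) fails with probability at most $2B^2N\exp\{-\eta\kappa/(3\chi)\}$.*

Together with Proposition 3.4, this gives a power guarantee with an offset of order $\chi\log N$, for fixed $B$ and $\eta$.

## 5 Conclusion

Exact FDR control for mirror statistics is possible with one joint reflection in each of $B\ge4$ independent blocks. In the two-group models studied here, $1/\alpha-1$ blocks recover the power available under complete independence, and Theorem 3.7 gives the exact loss with fewer.

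The results have limits. The blocks must be known, and the rule abstains when their negative tails differ by more than the chosen tolerance. The guarantee concerns the mean of the FDP, which can exceed $\alpha$ on a given data set. The optimality statements are first-order asymptotic, and we report no experiments. The best rate of convergence to the optimal power remains open.

## A Proof of Theorem 3.2

We first prove the inequality on the cube. Let $G\subseteq\{0,1\}^B$ and $x\in G$. Call coordinate $b$ **covered at $x$** if some $y\in G$ has $y_b\ne x_b$ and agrees with $x$ in at least one other coordinate. Let $k(x)$ be the number of coordinates not covered at $x$.

**Lemma A.1.** *If $B\ge4$, then $\sum_{x\in G}\max\{1,2k(x)\}\le2^B$ for every $G\subseteq\{0,1\}^B$.*

*Proof.* Assume $G\ne\varnothing$. Let $\bar x$ be the point that differs from $x$ in every coordinate. Then $b$ is uncovered at $x$ exactly when coordinate $b$ is constant on $G\setminus\{\bar x\}$.

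*Case 1: $G$ contains no pair $\{x,\bar x\}$.* Every $k(x)$ equals the number $k$ of coordinates that are constant on $G$. Since $|G|\le2^{B-k}$ and $\max\{1,2k\}\le2^k$, the claim follows.

*Case 2: $G$ contains such a pair $\{x,\bar x\}$.* For any other $y\in G$, both $x$ and $\bar x$ lie in $G\setminus\{\bar y\}$, so $k(y)=0$. Let $k=\max\{k(x),k(\bar x)\}$. If $k=0$, the sum is $|G|\le2^B$.

If $k\ge1$, removing one point of the pair leaves a set with $k$ constant coordinates. Hence $|G|-2\le2^{B-k}-1$, and the sum is at most
$$2^{B-k}-1+4k.$$
This is convex in $k\in[1,B]$. Its endpoint values are $2^{B-1}+3$ and $4B$, and both are at most $2^B$ when $B\ge4$. ∎

*Proof of Theorem 3.2.* Condition on $\mathcal H_0$.

**Step 1: Coupling.** For block $b$, let $Q_b(\cdot\mid z)$ be a regular conditional law of the signal statistics given that the null vector equals $z$. Draw a null vector $Z_b$. Then draw two signal vectors, one from $Q_b(\cdot\mid Z_b)$ and one from $Q_b(\cdot\mid-Z_b)$. Joining them to $Z_b$ and $-Z_b$ respectively gives two versions $\mathbf M_b^0$ and $\mathbf M_b^1$ of the block.

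Their null entries are negatives of each other. Both have the law of block $b$, because $-Z_b\overset d=Z_b$. Do this independently for each $b$. For every $x\in\{0,1\}^B$, the data set $\mathbf M^x=(\mathbf M_b^{x_b})_{b\in[B]}$ then has the law of $\mathbf M$.

A superscript $x$ marks quantities computed from $\mathbf M^x$. Let $G$ be the set of $x$ for which (1) holds. For $x\in G$, let $e(x)$ be the maximum of $\int\mathrm{FDP}(S^x(\mathbf t))\,d\nu$ over all $\nu$ feasible for $\mathbf M^x$. This is the value of a finite linear program, so it is measurable. Set $e(x)=0$ for $x\notin G$. Then
$$\mathrm{FDR}\le\mathbb E\Big[2^{-B}\sum_{x\in G}e(x)\Big]. \tag{8}$$

**Step 2: Covered blocks.** Suppose $b$ is covered at $x\in G$. Choose $y\in G$ and $b'\neq b$ with $y_b\ne x_b$ and $y_{b'}=x_{b'}$. For all $t\ge0$,
$$V_b^x(t)\ \le\ L_b^y(t)\ \le\ (1+\eta)L_{b'}^y(t)+\kappa\ =\ (1+\eta)L_{b'}^x(t)+\kappa\ \le\ U_b^x(t).$$
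The first inequality holds because the nulls of block $b$ are negated between $x$ and $y$. The second is (1) at $y$. The equality holds because the two data sets share block $b'$. Since also $V_b^x\le R_b^x$, we obtain $V_b^x(t)\le\widehat V_b^x(t)$ for all $t$.

**Step 3: Summation.** If $k(x)=0$, Step 2 gives $\mathrm{FDP}(S^x(\mathbf t))\le\widehat{\mathrm{FDP}}{}^x(\mathbf t)$ for all $\mathbf t$. Hence $e(x)\le\alpha$.

Otherwise, let $J\ne\varnothing$ be the set of uncovered blocks. The number of false selections is at most $\sum_{b\in J}R_b^x(t_b)+\sum_{b\notin J}\widehat V_b^x(t_b)$. Therefore
$$\mathrm{FDP}(S^x(\mathbf t))\le\sum_{b\in J}\widehat{\mathrm{FDP}}{}_b^x(\mathbf t),$$
and (2) gives $e(x)\le2\alpha k(x)$.

In both cases $e(x)\le\alpha\max\{1,2k(x)\}$. By Lemma A.1, the quantity inside the expectation in (8) is at most $\alpha$ for every realization. ∎

## B Proof of Proposition 3.4

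By (1), every $b'$ satisfies
$$L_{b'}\le(1+\eta)\min_bL_b+\kappa\le(1+\eta)L/B+\kappa.$$
Hence $\widehat V_b\le U_b\le\overline U$ for all $b$. Under (3), the point mass at $(t,\dots,t)$ is therefore feasible, and so $T\le t$. ∎

## C Proof of Theorem 3.5

Condition on $\mathcal H_0$ and fix $b$. Form a second law by multiplying all statistics in block $b$ by one independent fair sign $\xi$, and declare its null set to be $\mathcal H_0\cup I_b$. This law satisfies Assumption 3.1.

Given $\xi=1$, the data have their original law, and the FDP for the new null set is $\mathrm{FDP}_b$. Validity under the second law gives
$$\alpha\ge\tfrac12\,\mathbb E[\mathrm{FDP}_b\mid\mathcal H_0].$$
Averaging over $\mathcal H_0$ proves the first claim.

Each selected null is counted in all $B$ of the numerators of the $\mathrm{FDP}_b$, and each selected signal in exactly one. Thus
$$\sum_b\mathrm{FDP}_b=(B-1)\mathrm{FDP}+\mathbf 1\{\widehat S\ne\varnothing\},$$
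which gives (4). ∎

## D Proof of Theorem 3.7

Let $f=(1-\pi)f_0+\pi f_*$ and $\lambda=f_*/f_0$. Since $f_0$ is even,
$$q(w):=\min\Big\{1,\frac{f(-w)}{f(w)}\Big\}=\min\Big\{1,\frac{1-\pi+\pi\lambda(-w)}{1-\pi+\pi\lambda(w)}\Big\}.$$
This function equals 1 for $w\le0$ and decreases strictly to zero on $(0,\infty)$. For $t\ge0$ we have $a(t)=\mathbb E[q(M_j)\mid M_j>t]$. So $a$ is continuous and decreases strictly to zero, and $\mathrm{Pow}$ is continuous on $(-\infty,a(0))$. Write $S_u=\{j:M_j>t_u\}$.

**Part 1.** There is nothing to prove if $\alpha_B\le0$. Otherwise fix $u\in(0,\alpha_B)$. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\max_b\sup_t|L_b(t)-\mathbb EL_b(t)|=O_P(\sqrt N),$$
so (1) holds with probability tending to one. At $t=t_u$, the law of large numbers gives
$$\frac{B\overline U}{R}\xrightarrow{P}u<\alpha,\qquad\frac{\max_bR_b+(B-1)\overline U}{R}\xrightarrow{P}\frac{1+(B-1)u}{B}<2\alpha.$$
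By Proposition 3.4, $\widehat S\supseteq S_u$ with probability tending to one. Hence $\mathrm{TDP}\ge\mathrm{Pow}(u)-o_P(1)$. Let $u\uparrow\alpha_B$.

**Part 2.** Suppose that valid rules satisfy $\mathbb P(\mathrm{TDP}\ge p)\to1$. By continuity, choose $u$ with $\max\{\alpha_B,0\}<u<a(0)$ and $\mathrm{Pow}(u)<p$.

We first show that
$$\mathbb P(|\widehat S|>|S_u|)\to1. \tag{9}$$
Let $\rho(w)=\pi f_*(w)/f(w)$, which is nondecreasing. Given $\mathbf M$ and the rule's randomization, the signal indicators are independent with means $\rho(M_j)$. Therefore
$$|\widehat S\cap\mathcal H_1|=\sum_{j\in\widehat S}\rho(M_j)+O_P(\sqrt m).$$
If $|\widehat S|\le|S_u|$, this sum is at most $\sum_{j\in S_u}\rho(M_j)=m\pi\,\mathrm{Pow}(u)+o_P(m)$. Since $|\mathcal H_1|/m\to\pi$ and $\mathrm{Pow}(u)<p$, we obtain (9).

Now keep the law of $\mathbf M$ but relabel the units. Given $\mathbf M$, declare each $j$ null independently with probability $q(M_j)$. Given the new labels, the statistics are independent, and the nulls have an even density proportional to $\min\{f(w),f(-w)\}$. So the new law satisfies Assumption 3.1. The event in (9) does not involve labels, so (9) still holds.

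Under the new law, the conditional mean of the FDP is the average of $q(M_j)$ over $\widehat S$. The units in $S_u$ have the smallest values of $q$. On the event in (9), this average is therefore at least the average over $S_u$, which converges in probability to $a(t_u)=u$. Consequently, under the new law,
$$\liminf\mathrm{FDR}\ge u\qquad\text{and}\qquad\mathbb P(\widehat S\ne\varnothing)\to1.$$
Validity gives $u\le\alpha$, and (4) gives $(B-1)u+1\le2\alpha B$. Thus $u\le\alpha_B$, a contradiction.

**Part 3.** Repeat the argument with $\alpha<u<a(0)$ and $\mathrm{Pow}(u)<p$. The relabeled law has independent statistics and symmetric nulls, so $\liminf\mathrm{FDR}\ge u$ is already a contradiction. ∎

## E Proof of Theorem 3.8

Let $D_b=R_b-V_b$ count the selected signals in block $b$. Signals are positive, so $L_b$ counts only nulls. By the Glivenko–Cantelli theorem, uniformly in $t\ge0$ and in probability,
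$$V_b/N\to v,\qquad L_b/N\to v,\qquad D_b/N\to d_b. \tag{10}$$
All these quantities are bounded, so the uniform errors also vanish in mean. For every rule,
$$\mathrm{Power}=\frac{\mathbb E|\widehat S\cap\mathcal H_1|}{\pi m}+o(1).$$

For $\varepsilon\in(0,1)$ and a distribution $\nu$, define $\nu^\varepsilon$ in two steps. First move all mass on $\{r<\varepsilon\}$ to $(\infty,\dots,\infty)$, which selects nothing. Then move a fraction $\varepsilon$ of the remaining mass there. Since $\sum_bd_b(t_b)\le r(\mathbf t)$, this lowers the objective in (5) by at most $\varepsilon+\varepsilon/\pi$.

**Part 1.** A valid rule satisfies
$$\mathbb E[\mathrm{FDP}]\le\alpha,\qquad\mathbb E[\mathrm{FDP}_b]\le2\alpha\quad(b\in[B]), \tag{11}$$
by Theorem 3.5. We make two changes to the rule. Each preserves (11) under the present law and does not reduce $\mathbb E|\widehat S\cap\mathcal H_1|$.

First, remove the selected units with $M_j\le0$. They are null almost surely, so no ratio in (11) increases.

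Second, in each block replace the selected units by the same number of units with the largest statistics. Denominators do not change. Given $\mathbf M$, the probability that a unit in a given block is null is nonincreasing in its statistic. So the conditional means of the numerators do not increase, and the conditional mean number of selected signals does not decrease.

The rule now selects $S(\mathbf T)$ for a random $\mathbf T\in[0,\infty]^B$. Let $\nu$ be the law of $\mathbf T$. By (10), $\mathrm{FDP}$ and $\mathrm{FDP}_b$ converge to $\phi_0$ and $\phi_b$ uniformly on $\{r\ge\varepsilon\}$. Hence
$$\int\phi_0\,d\nu^\varepsilon\le(1-\varepsilon)(\alpha+o(1)),\qquad\int\phi_b\,d\nu^\varepsilon\le(1-\varepsilon)(2\alpha+o(1)).$$
For large $N$, the distribution $\nu^\varepsilon$ thus satisfies the constraints in (5). By (10) again,
$$\mathrm{Power}\le\mathcal P+\varepsilon+\varepsilon/\pi+o(1).$$
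Let $\varepsilon\downarrow0$.

**Part 2.** As in Appendix D, (1) holds with probability tending to one. Since $\kappa=o(N)$, (10) gives $\widehat V_b/N\to v$ and $(R_b-\widehat V_b)/N\to d_b$ uniformly.

Let $\nu$ satisfy the constraints in (5). The estimates $\widehat{\mathrm{FDP}}$ and $\widehat{\mathrm{FDP}}_b$ converge to $\phi_0$ and $\phi_b$ uniformly on $\{r\ge\varepsilon\}$. So $\nu^\varepsilon$ satisfies (2) with probability tending to one. On that event, the optimizer $\widehat\nu$ has an estimated objective at least as large as that of $\nu^\varepsilon$. Uniform convergence then gives
$$\frac1N\int\sum_bD_b(t_b)\,d\widehat\nu\ \ge\ \int\sum_bd_b(t_b)\,d\nu^\varepsilon-o_P(1).$$
Divide by $\pi B$ and take expectations. Letting $\varepsilon\downarrow0$ and taking the supremum over $\nu$ gives $\liminf\mathrm{Power}\ge\mathcal P$. The reverse inequality follows from Theorem 3.2 and Part 1.

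**Part 3.** A rule valid under independence satisfies the first inequality in (11). The proof of Part 1 bounds its limiting power by (5) with only the constraint on $\phi_0$.

When the $f_b$ are equal, we may average any $\nu$ over permutations of the blocks without changing its objective or $\int\phi_0\,d\nu$. Since $\sum_{b=1}^B\phi_b\le(B-1)\phi_0+1$, the averaged distribution satisfies
$$\int\phi_b\,d\nu\le\frac{(B-1)\alpha+1}{B}\le2\alpha$$
whenever $B\ge1/\alpha-1$. The remaining constraints therefore do not change the value of (5). ∎

## F Proofs of Theorem 4.2 and Proposition 4.3

Put $\theta=\eta/3$. For $\eta\in(0,1]$ and $0\le y\le\theta$, we have $e^y\le1+y+y^2$ and $e^{-(1+\eta)y}\le1-(1+\eta)y+2y^2$. Hence
$$e^y+e^{-(1+\eta)y}-2\le-\eta y+3y^2\le0. \tag{12}$$

*Proof of Theorem 4.2.* Given the assignment, Assumption 3.1 holds, so Theorem 3.2 gives FDR control.

Fix $\mathbf M$, $t$ and $b\ne b'$. Let $hx_k$ be the number of statistics below $-t$ in cluster $k$, so that $x_k\in[0,1]$. Taking the expectation over the assignment and using (12),
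$$\mathbb E\exp\Big\{\frac\theta h\big(L_b(t)-(1+\eta)L_{b'}(t)\big)\Big\}=\prod_k\Big(1+\frac{e^{\theta x_k}+e^{-(1+\eta)\theta x_k}-2}{B}\Big)\le1.$$
By Markov's inequality, $L_b(t)>(1+\eta)L_{b'}(t)+\kappa$ has probability at most $e^{-\theta\kappa/h}=\delta/(B^2m)$. The same holds with $R_b,R_{b'}$ in place of $L_b,L_{b'}$.

As $t$ varies, the sets $\{j:M_j<-t\}$ and $\{j:M_j>t\}$ take at most $m$ nonempty values in total. So with probability at least $1-\delta$, condition (1) holds and
$$\max_bR_b(t)\le(1+\eta)R(t)/B+\kappa\qquad\text{for all }t.$$
If $t$ satisfies (7), then
$$B\overline U\le(1+\eta)^2L+3B\kappa\le\Big(\alpha_B-\frac\eta{B-1}\Big)R-B\kappa.$$
This gives the first inequality in (3). It also gives
$$\max_bR_b+(B-1)\overline U\le\frac{1+(B-1)\alpha_B}{B}R-(B-2)\kappa\le2\alpha R.$$
Proposition 3.4 completes the proof. ∎

*Proof of Proposition 4.3.* Let $\ell(t)=\mathbb EL_b(t)$. Following Janson (2004), apply Hölder's inequality across the $\chi$ classes and independence within each class. For every real $z$,
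$$\mathbb E\exp\{zL_b(t)/\chi\}\le\exp\{(e^z-1)\ell(t)/\chi\}.$$
By continuity, choose $0=t_0<\dots<t_K=\infty$ with $K\le N$ and $\ell(t_i)-\ell(t_{i+1})\le1$. If (1) fails for $b,b'$ at some $t\in[t_i,t_{i+1})$, then
$$\Delta:=L_b(t_i)-(1+\eta)L_{b'}(t_{i+1})>\kappa.$$
By independence of the two blocks and (12),
$$\mathbb Ee^{\theta\Delta/\chi}\le\exp\Big\{\frac{e^\theta-1+(e^\theta+e^{-(1+\eta)\theta}-2)\,\ell(t_{i+1})}{\chi}\Big\}\le\exp(e^{1/3}-1)<2.$$
Markov's inequality and a union bound over $b,b',i$ give the result. ∎
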